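# Tighter Bounds, Worse Experiments: The Design Efficiency of Contrastive Information Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information is lost when an experiment is chosen by maximizing a variational lower bound on its expected information gain (EIG). In Gaussian linear regression, with any dimension, noise level and design set, the maximizer of the prior contrastive bound collects at least half of the optimal EIG, even with one contrastive sample. The adaptive contrastive bound with a mean-field inference network is at least as tight at every design, yet its maximizer can collect an arbitrarily small fraction. Adding one scalar variational parameter raises this fraction to $0.862\ldots$. These constants are sharp. We also find the exact efficiencies of the two existing bounds when the number of contrastive samples grows exponentially with the EIG, and prove a guarantee of $1/4$ for all log-concave priors.

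## 1 INTRODUCTION

Bayesian optimal experimental design (BOED) ranks experiments by the information they are expected to provide (Lindley, 1956). Since this quantity is rarely computable, it is common to maximize a lower bound in its place. What matters to the experimenter is the quality of the resulting design. The tightness of the bound is only a means to that end.

Foster et al. (2020) proposed three bounds for this purpose. The Barber–Agakov (BA) bound uses an inference network, prior contrastive estimation (PCE) uses $L$ contrastive samples, and adaptive contrastive estimation (ACE) uses both. They found that ACE roughly matched the better of the other two, and recommended it as the default. However, their regression experiment contains a surprise. With $L=10$, PCE can never exceed $\log 11\approx 2.4$ nats. It nevertheless found a design worth over 16 nats, comparable to the one found by ACE.

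This raises a question: *does the tighter bound select the better experiment?* We answer it by computing the worst-case fraction of the optimal EIG that each bound secures. For Gaussian regression with mean-field networks, and for every fixed $L\ge1$, the fractions are as follows.

| Objective | BA | ACE | PCE | CCE (Section 3.5) |
|---|---|---|---|---|
| Worst-case efficiency | $0$ | $0$ | $1/2$ | $0.862\ldots$ |

PCE is ACE with the network frozen at the prior, so training the network destroys a guarantee. The reason is that a saturated contrastive term still ranks designs well, but does so on an exponentially compressed scale. ACE adds this term to the uncompressed BA term, which overrules it. Our calibrated contrastive estimation (CCE) bound puts the two terms on one scale, and can still be maximized in a single stochastic gradient procedure.

## 2 BACKGROUND

### 2.1 Lower bounds on expected information gain

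Consider a prior $p(\theta)$ and a likelihood $p(y|\theta,\xi)$ with design $\xi\in\Xi$. Write $\pi_y$ for the posterior. The EIG is $I(\xi)=\mathbb E_y\,\mathrm{KL}(\pi_y\|p)$, which we assume is finite. An inference network returns a density $q_y(\theta)$. We consider networks with finite error
$$K(\xi,q)=\mathbb E_y\,\mathrm{KL}(\pi_y\|q_y).$$

Draw $(\theta_0,y)$ from the model and $\theta_1,\dots,\theta_L$ independently from $q_y$. With $w_\ell=\pi_y(\theta_\ell)/q_y(\theta_\ell)$, the *contrastive loss* is
$$D_L(\xi,q)=\mathbb E\log\Big(1+\sum_{\ell=1}^L \frac{w_\ell}{w_0}\Big)\in(0,\log(L+1)].$$
The marginal likelihood cancels from these ratios. The bounds of Foster et al. (2020) are
$$I_{BA}=I-K,\qquad I_{ACE}=I_{BA}+\log(L+1)-D_L, \tag{1}$$
and $I_{PCE}$, which is $I_{ACE}$ with $q_y=p$. The decomposition in (1) was studied by Brekelmans et al. (2022).

### 2.2 Design efficiency

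A bound *selects* a design $\hat\xi$ that maximizes its supremum over the variational parameters. Its *efficiency* is $I(\hat\xi)/I^*$, where $I^*=\max_\Xi I>0$. We assume that maxima over $\Xi$ are attained. Our guarantees hold however ties are broken.

A *regression problem* has
$$y=\xi\theta+\varepsilon,\qquad \varepsilon\sim N(0,\mathrm{Id}),$$
where $\Xi$ is any set of $n\times d$ matrices. Any known noise covariance can be absorbed into $\xi$. We call the problem *Gaussian* if $\theta\sim N(0,\mathrm{Id})$, in which case $I(\xi)=\frac12\log\det(\mathrm{Id}+\xi^\top\xi)$. The *worst-case efficiency* is the infimum of the efficiency over all Gaussian regression problems.

ACE is intended for networks that cannot represent the posterior. We study mean-field networks, which Foster et al. (2020) used in their docking and behavioural economics experiments. Precisely, $q$ ranges over any family in which every $q_y$ is a product over coordinates, and which contains all Gaussians with constant diagonal covariance and mean linear in $y$. The family then contains the Gaussian prior, so $\sup_q I_{ACE}\ge I_{PCE}$ at every design.

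### 2.3 Existing guarantees

The design guarantees we know of follow from tightness. Foster et al. (2020, Theorem 3) bound the loss by $(C-1)/(L+1)$, and Foster et al. (2021) obtain the same rate for sequential PCE. For PCE the constant satisfies $C\ge e^{I^*}$, so these results need exponentially many contrastive samples. Comparisons at practical values of $L$ have been empirical, most recently in Kerrigan et al. (2026).

Tighter bounds are known to have other drawbacks. They can give noisier gradients (Rainforth et al., 2018) and less useful representations (Tschannen et al., 2020). The effect studied here persists under exact optimization, and is measured in the very quantity being bounded.

## 3 EFFICIENCY OF THE BOUNDS

We state our results in this section. The guarantees are proved in Appendix A. The examples showing sharpness are described in Section 4 and completed in Appendix B.

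### 3.1 Calibrating the contrastive loss

Suppose the posterior is $q_y$ conditioned on an event of probability $e^{-x}$. Then $K=x$, and the contrastive loss equals
$$\Psi_L(x)=\mathbb E\log(1+N),\qquad N\sim\mathrm{Binomial}(L,e^{-x}).$$
This function is convex and decreases from $\log(L+1)$ to $0$, with $-1<\Psi_L'<0$. We use it to convert any contrastive loss into nats, and compare the result with a Bhattacharyya exponent:
$$G(\xi,q)=\Psi_L^{-1}(D_L),\qquad B(\xi,q)=-\log\mathbb E_y\Big(\int\sqrt{\pi_y q_y}\Big)^2 .$$
Write $R_\alpha(\pi\|q)=\frac{1}{\alpha-1}\log\int\pi^\alpha q^{1-\alpha}$ for the Rényi divergence.

**Lemma 1.** *For every model, network and $L\ge1$:*

1. *$B\le G\le K$.*
2. *For $\alpha\in(\frac12,1)$, we have $G\le \mathbb E_y R_\alpha(\pi_y\|q_y)+\log L+C_\alpha$, where $C_\alpha$ depends only on $\alpha$.*

Calibration against two-point likelihood ratios was used by Dorent et al. (2025) to bound the KL divergence through the Jensen–Shannon divergence. The inequality $B\le G$ sharpens the estimate $D_L\le\log(1+Le^{-B})$, a version of which appears in Şaşoğlu et al. (2009).

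### 3.2 Prior contrastive estimation (PCE)

Maximizing PCE is the same as maximizing $G(\xi,p)$, which has no ceiling. This leads to guarantees that hold however badly the bound has saturated.

**Theorem 1.** *Let $\hat\xi$ be selected by PCE, with any $L\ge1$.*

1. *In every model, $I(\hat\xi)\ge\sup_\xi B(\xi,p)$.*
2. *In Gaussian regression,*
$$I(\hat\xi)\ \ge\ \sup_\xi\tfrac12\log\det\big(\mathrm{Id}+\tfrac12\xi^\top\xi\big)\ \ge\ \tfrac12 I^*.$$
*The worst-case efficiency is exactly $1/2$.*
3. *In regression with any log-concave prior density, $I(\hat\xi)\ge\frac14 I^*$.*

By part 2, the PCE design is at least as informative as the best design would be if the noise variance were doubled.

Part 3 covers the Laplace prior of Foster et al. (2020), though not their unknown noise scale. It is the only result here that relies on the recent variance inequality of Letwin (2026), which we state in Appendix A.2.

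### 3.3 Adaptive contrastive estimation (ACE)

We now ask whether ACE does as well as the better of BA and PCE. Up to a constant, it keeps pace with BA. It need not keep pace with PCE.

**Theorem 2.** *Consider Gaussian regression with mean-field networks and any $L\ge1$.*

1. *The selected designs satisfy $I(\hat\xi_{ACE})\ge\frac58 I(\hat\xi_{BA})$.*
2. *The worst-case efficiency of both BA and ACE is $0$, already for $d=2$. This remains true for mixtures of any fixed number of product densities.*

### 3.4 Many contrastive samples

The worst-case efficiencies above do not depend on $L$. To see a benefit from more samples, we must let $L$ grow exponentially with the information at stake.

**Theorem 3.** *Restrict to Gaussian regression problems with $I^*=J$. Let $J\to\infty$ with $(\log L)/J\to r\in[0,1)$. The worst-case efficiency of mean-field ACE tends to $r$, and that of PCE tends to*
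$$\gamma(r)=\begin{cases}1/2,& r\le 1/4,\\ r+(1-\sqrt r)^2,& r\ge1/4.\end{cases}$$

Thus PCE has the strictly better guarantee at every rate $r<1$. Its limiting guarantee does not improve until $L$ reaches about $e^{I^*/4}$. The margin $\gamma(r)-r$ is the random-coding exponent of a very noisy channel, and our lower bound adapts the argument of Gallager (1965).

### 3.5 Calibrated contrastive estimation (CCE)

To repair ACE, we replace its contrastive term by $G$. Although $G$ is a nonlinear function of an expectation, it is convex, so we can linearize it with a scalar variational parameter $a\ge0$:
$$I_{CCE}(\xi,q,a)=I_{BA}(\xi,q)+a+\frac{\Psi_L(a)-D_L(\xi,q)}{|\Psi_L'(a)|}. \tag{2}$$
For $L=1$ this reads $I_{BA}+a+1-e^aD_1/\log2$. The objective uses the same samples as ACE. It is affine in the two expectations $I_{BA}$ and $D_L$, so the usual unbiased gradient estimators apply.

Define
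$$f(s)=\frac{s-1}{2}-\log\frac{1+s}{2},\qquad c_*=1-\max_{0<s<1}\frac{2f(s)}{\log(1/s)}=0.862\ldots$$
The maximum is attained near $s=0.21$.

**Theorem 4.** *For any $L\ge1$:*

1. *In every model, $I_{ACE}\le\max_a I_{CCE}=I_{BA}+G\le I$.*
2. *In Gaussian regression with mean-field networks, $\sup_{q,a}I_{CCE}(\xi,q,a)\ge c_*I(\xi)$ for every $\xi$.*
3. *The worst-case efficiency of mean-field CCE is exactly $c_*$.*

By part 1, CCE also inherits the guarantees of Theorem 1 whenever the network family contains the prior.

Linearizing with a variational parameter is a standard device. Guo et al. (2022) use it to obtain a bound that can be made exactly tight, at the price of learning an additional normalizing function. CCE learns only one additional number.

## 4 EXAMPLES

Each worst case is a choice between two designs. The first is informative but undervalued by the bound. The second, $\xi_c$, measures the single coordinate $\theta_1$, with a precision that we tune to give any desired EIG. We pad it with zero rows where needed.

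The posterior under $\xi_c$ is mean-field, so BA, ACE and CCE all value it exactly. For PCE, equation (6) below gives $B(\xi_c,p)\ge I(\xi_c)-\frac12\log2$. Lemma 1 and the bound $\Psi_L(x)\le Le^{-x}$ then give
$$D_L(\xi_c,p)\le\sqrt2\,L\,e^{-I(\xi_c)}. \tag{3}$$

### 4.1 A precise measurement of a sum

Let $y=t(\theta_1+\theta_2)+\varepsilon$. The EIG is unbounded in $t$, but each posterior marginal has variance at least $1/2$. The best product approximation is the product of the marginals, so $I_{BA}\le\log2$. By (1), $I_{ACE}\le\log(2L+2)$.

Both bounds therefore prefer $\xi_c$ with $I(\xi_c)=\log(L+1)+1$, however large $t$ is. With $L=10$, ACE chooses an experiment worth $3.4$ nats over one worth $100$ nats. PCE chooses correctly by Theorem 1.

Mixtures do not help, because
$$\sum_{m=1}^M\omega_m q_{m1}q_{m2}\le\Big(\sum_m\omega_mq_{m1}\Big)\Big(\sum_m q_{m2}\Big),$$
and the right side is $M$ times a product density. Both upper bounds therefore rise by at most $\log M$. This proves Theorem 2(2) and the upper bound for ACE in Theorem 3.

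### 4.2 Many weak measurements

Let $\xi=\sqrt\lambda\,\mathrm{Id}$, with $d$ large and $\lambda$ small. For fixed $L$, the contrastive loss of this design decays only like $e^{-I/2}$, against $e^{-I}$ in (3). PCE therefore prefers one precise measurement that carries just over half as much information. Appendix B.1 gives the proof for every rate $r$.

### 4.3 Block averages

Split the coordinates into many large blocks, and measure the average of each block with moderate precision. The posterior marginals barely contract, so a product density can do little more than follow the posterior mean. Appendix B.2 shows that this attains $c_*$, even when the factors may be non-Gaussian.

## 5 CONCLUSIONS

Ordering information bounds by tightness can reverse their order as design criteria. PCE has dimension-free guarantees far beyond its ceiling of $\log(L+1)$. Mean-field ACE loses these guarantees because of the way it weights its two terms. Learning that weight recovers them and, in the Gaussian case, improves on them.

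Our results concern exact maximizers in the worst case. They do not say that ACE is typically inferior, and they do not bound the cost of stochastic optimization. In particular, the weight on $D_L$ in (2) is at least $e^a/L$, so CCE may need many outer samples when $a$ is large.

## A EFFICIENCY OF THE BOUNDS

### A.1 Proof of Lemma 1

We first record some properties of $\Psi_L$. Differentiating the binomial law gives
$$-\Psi_L'(x)=\mathbb E[N\log(1+1/N)].$$
The sequence $n\log(1+1/n)$ increases from $0$ towards $1$, so $\Psi_L$ is convex and $-1<\Psi_L'<0$. As a function of $e^{-x}$, $\Psi_L$ is concave, because it is the Bernstein polynomial of a concave sequence. Since $\log 2\cdot 1\{N\ge1\}\le\log(1+N)\le N$, we also have
$$\tfrac25\min(1,Le^{-x})\le\Psi_L(x)\le Le^{-x}. \tag{4}$$

**An integral formula.** Fix $y$. Let $W,W_0,W_1,\dots$ be independent copies of $\pi_y/q_y$ under $q_y$, so that $\mathbb EW=1$. The conditional loss is
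$$d_L=\mathbb E\Big[W_0\log\frac{W_0+\dots+W_L}{W_0}\Big].$$
Put $u(t)=1-\mathbb Ee^{-tW}$. Frullani's integral for the logarithm, followed by the substitution $v=u(t)$, gives
$$d_L=\int_0^\infty\big[1-(1-u(t))^L\big]\frac{u'(t)}{t}\,dt=\int_0^1\big[1-(1-v)^L\big]H(v)\,dv, \tag{5}$$
where $H(v)=\int_0^\infty 1\{u(t)>v\}\,t^{-2}dt$.

**A comparison.** We claim that for $x\ge0$ and $M\ge L$,
$$d_L\le\Psi_L(x)\quad\Longrightarrow\quad d_M\le\Psi_M(x). \tag{$*$}$$
Let $\tilde u$ and $\tilde H$ belong to the weight that equals $e^x$ with probability $e^{-x}$ and is zero otherwise. Its loss is $\Psi_L(x)$. We have
$$u'(t)-\tilde u'(t)=e^{-te^x}\big(\mathbb E[We^{t(e^x-W)}]-1\big).$$
The bracket is convex in $t$ and vanishes at $0$, so it is first nonpositive and then nonnegative. The same therefore holds for $u-\tilde u$, with a change of sign at some $t_*\in[0,\infty]$.

Let $v_*=u(t_*)$, or $v_*=1$ if $t_*=\infty$. Then $H\le\tilde H$ below $v_*$, and $H\ge\tilde H$ above it. The ratio
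$$\kappa(v)=\frac{1-(1-v)^M}{1-(1-v)^L}=\frac{\sum_{j<M}(1-v)^j}{\sum_{j<L}(1-v)^j}$$
is positive and nonincreasing. Hence (5) yields
$$d_M-\Psi_M(x)\le\kappa(v_*)\,[d_L-\Psi_L(x)],$$
which proves $(*)$.

**Proof of $B\le G$.** Let $e^{-b}=(\mathbb E\sqrt W)^2$. The binary entropy of $s$ is at most $2\log2\,\sqrt{s(1-s)}$ (Lin, 1991). Symmetrizing in $W_0$ and $W_1$ therefore gives
$$d_1\le\log2\cdot\mathbb E\sqrt{W_0W_1}=\Psi_1(b).$$
By $(*)$, $d_L\le\Psi_L(b)$. Averaging over $y$ and using concavity in $e^{-b}$ gives $D_L\le\Psi_L(B)$.

**Proof of $G\le K$.** Choose $x$ with $d_L=\Psi_L(x)$. By $(*)$ and Jensen's inequality, $d_M\le\log(1+Me^{-x})$ for all $M\ge L$. Let $\bar W$ be the mean of $W_0,\dots,W_M$. By symmetry,
$$\log(M+1)-d_M=\mathbb E[W\log W]-\mathbb E[\bar W\log\bar W]\le\mathrm{KL}(\pi_y\|q_y).$$
Letting $M\to\infty$ shows that $x\le\mathrm{KL}(\pi_y\|q_y)$. Averaging over $y$ and using the convexity of $\Psi_L$ gives $D_L\ge\Psi_L(K)$.

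**Proof of part 2.** By (5), $d_1\ge u(t)^2/(2t)$ for every $t$. Hence $u(t)\le\min(t,\sqrt{2td_1})$. Splitting the following integral at $t=2d_1$ gives
$$\mathbb EW^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{u(t)}{t^{1+\alpha}}\,dt\le c_\alpha\, d_1^{1-\alpha}.$$
Thus $\log d_1\ge-R_\alpha(\pi_y\|q_y)-C_\alpha$. Finally, (4) and Jensen's inequality give $Le^{-G}\ge D_L\ge D_1\ge\exp(\mathbb E_y\log d_1)$. ∎

### A.2 Proof of Theorem 1

PCE is an increasing function of $G(\xi,p)$. By Lemma 1, for every $\xi$,
$$I(\hat\xi)=K(\hat\xi,p)\ge G(\hat\xi,p)\ge G(\xi,p)\ge B(\xi,p).$$
This proves part 1.

In Gaussian regression, write $Q=\xi^\top\xi$. Diagonalizing $Q$ and integrating gives, for $0<\alpha<1$,
$$\int\big(\mathbb E_\theta\, p(y|\theta,\xi)^\alpha\big)^{1/\alpha}dy=\det(\mathrm{Id}+\alpha Q)^{-\frac{1-\alpha}{2\alpha}}\le e^{-(1-\alpha)I(\xi)}. \tag{6}$$
The inequality uses $\log(1+\alpha\lambda)\ge\alpha\log(1+\lambda)$. At $\alpha=\frac12$ the left side is $e^{-B(\xi,p)}$, which proves the guarantee in part 2. Sharpness is the case of fixed $L$ in Appendix B.1.

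For part 3 we use the following result.

**Theorem** (Letwin, 2026, Theorem 1.2). *If $Z$ is log-concave with mean zero and identity covariance, then $\mathrm{Var}(Z^\top AZ)\le8\operatorname{tr}A^2$ for every symmetric matrix $A$.*

Brazitikos and Milman (2026) use Gaussian tilts to turn such variance bounds into small-ball estimates. We use the same tilts to prove a determinant inequality.

**Lemma 2.** *Let $Z$ be symmetric and log-concave with identity covariance. For every $M\succeq0$,*
$$g(M):=-\log\mathbb Ee^{-Z^\top MZ}\ \ge\ \tfrac18\log\det(\mathrm{Id}+8M).$$

*Proof.* Tilting the law of $Z$ by $e^{-z^\top Mz}$ gives a centred log-concave law, with covariance $\Sigma_M$, say. Applying Letwin's theorem after whitening, we have for $M\succ0$
$$\nabla g(M)=\Sigma_M,\qquad\nabla^2g(M)[A,A]=-\mathrm{Var}_M(Z^\top AZ)\ge-8\operatorname{tr}(A\Sigma_MA\Sigma_M).$$

Fix $c>1$. For $\eta\ge0$ and $m>0$, define
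$$k_\eta(m)=c\Big(8m+\frac{m}{m+\eta}\Big),\qquad h_\eta(m)=\frac{\log(1+8m)}{8c}-\int_m^\infty\Big(\frac1{k_\eta}-\frac1{k_0}\Big).$$
Then $h_\eta'=1/k_\eta$ and $k_\eta'\ge8c$. On the positive definite cone, let
$$F_\eta(M)=g(M)-\operatorname{tr}h_\eta(M).$$
These functions decrease pointwise to $F_0$ as $\eta\downarrow0$. We show in three steps that $F_\eta\ge0$ for small $\eta>0$.

*Sublevel sets are compact.* A log-concave density is bounded by $Ce^{-|z|/C}$ for some $C$. Integrating this bound in an eigenbasis of $M$ gives $g(M)\ge\frac12\log\det(\mathrm{Id}+M)-C'$. So $F_0$ is bounded below and tends to infinity with $\|M\|$. Moreover, $h_0(m)-h_\eta(m)\to\infty$ as $m\downarrow0$. Hence $F_\eta$ has compact sublevel sets in the open cone.

*There is only one critical point.* At a critical point, $\Sigma_M=h_\eta'(M)$. Work in an eigenbasis of $M$, with eigenvalues $m_i$. The standard formula for the Hessian of a trace function gives
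$$\nabla^2\operatorname{tr}h_\eta(M)[A,A]=\sum_{i,j}\frac{h_\eta'(m_i)-h_\eta'(m_j)}{m_i-m_j}A_{ij}^2\le-8c\sum_{i,j}h_\eta'(m_i)h_\eta'(m_j)A_{ij}^2,$$
where the quotient is a derivative if $m_i=m_j$. The last sum is $\operatorname{tr}(A\Sigma_MA\Sigma_M)$. Since $c>1$, every critical point of $F_\eta$ is a nondegenerate local minimum.

Every gradient descent trajectory stays in a compact set, and so converges to one of these minima. Their basins are open, disjoint and cover the connected cone. There is therefore exactly one critical point, and it is the global minimum.

*The minimum is nonnegative.* Near zero, $F_0(M)=(1-1/c)\operatorname{tr}M+O(\|M\|^2)$. Choose $\delta,\beta>0$ such that $F_0\ge0$ when $\operatorname{tr}M\le\delta$, and $F_0\ge\beta$ when $\operatorname{tr}M=\delta$. Choose $M_1\succ0$ with $\operatorname{tr}M_1<\delta$ and $F_0(M_1)<\beta$.

For small $\eta$ we also have $F_\eta(M_1)<\beta$. Since $F_\eta\ge F_0$, the function $F_\eta$ has a local minimum in $\{\operatorname{tr}M<\delta\}$, and its value there is nonnegative. By uniqueness, $F_\eta\ge0$ everywhere.

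Now let $\eta\downarrow0$ and then $c\downarrow1$. Singular $M$ follows by continuity. ∎

To prove part 3, make an affine change of variables so that the prior has mean zero and identity covariance. For independent prior draws $\theta$ and $\theta'$, the vector $Z=(\theta-\theta')/\sqrt2$ satisfies the hypotheses of Lemma 2. Also,
$$e^{-B(\xi,p)}=\mathbb E\int\sqrt{p(y|\theta,\xi)\,p(y|\theta',\xi)}\,dy=\mathbb Ee^{-Z^\top QZ/4}.$$
Therefore
$$B(\xi,p)\ge\tfrac18\log\det(\mathrm{Id}+2Q)\ge\tfrac14I(\xi),$$
because $I(\xi)\le\frac12\log\det(\mathrm{Id}+Q)$ by the maximum entropy property of the Gaussian. Part 1 completes the proof. ∎

### A.3 Proof of Theorem 2(1)

We begin with a Gaussian computation. The posterior is $N(\mu_y,S)$, where $\mu_y$ is linear in $y$ and $S=(\mathrm{Id}+Q)^{-1}$. The eigenvalues $s_j$ of $S$ lie in $(0,1]$, and $I=\frac12\sum_j\log(1/s_j)$. For $q_y=N(\mu_y,\Lambda^{-1})$, the Gaussian formulas for the two divergences give
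$$K-B=\tfrac12\operatorname{tr}(\Lambda S-\mathrm{Id})-\log\det\frac{\mathrm{Id}+\Lambda S}{2}. \tag{7}$$
For $\Lambda=\mathrm{Id}$, the right side is
$$\sum_jf(s_j)\le(1-c_*)I\le I/7. \tag{8}$$
To check the last inequality, consider $\frac1{14}\log(1/s)-f(s)$. It vanishes at $s=1$ and tends to infinity at $0$. Its only interior local minimum is at $s=(3-\sqrt2)/7$, where it exceeds $0.003$.

Now take $\xi=\hat\xi_{BA}$. Its optimal network $q$ is the product of the posterior marginals, so $\Lambda_{jj}=1/S_{jj}$. Put $v_j=\log(1/S_{jj})$. The maximal BA value is $b=\frac12\sum_jv_j$.

**Step 1: $I(\hat\xi_{ACE})\ge b+B(\xi,q)$.** Write $\hat I=I(\hat\xi_{ACE})$. Since $I\ge I_{ACE}\ge I_{BA}$, we have $\hat I\ge b$.

Any network at $\hat\xi_{ACE}$ has a BA value $b'\le b$. By Lemma 1, its ACE value is at most $\log(L+1)+b'-\Psi_L(\hat I-b')$. This expression increases with $b'$, because $\Psi_L'>-1$. On the other hand, the ACE value of $(\xi,q)$ is at least $\log(L+1)+b-\Psi_L(B)$. Optimality of $\hat\xi_{ACE}$ therefore gives $\Psi_L(\hat I-b)\le\Psi_L(B)$, as claimed.

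**Step 2: $b+B\ge\frac58I(\xi)$.** Expanding in principal minors shows that $v\mapsto\log\det(\mathrm{Id}+e^{\operatorname{diag}v}S)$ is convex. Its partial derivatives at zero are $[S(\mathrm{Id}+S)^{-1}]_{jj}\ge S_{jj}/2$. Using the tangent plane at zero in (7), and then (8), gives
$$K-B\le\sum_jf(s_j)+\tfrac12\sum_j\big[1-(1+v_j)e^{-v_j}\big]\le\frac I7+\frac be.$$
Here we used that $1-(1+v)e^{-v}$ vanishes at $0$ and has derivative at most $1/e$.

We also have $K-B\le I-b$. Eliminating $b$ gives
$$K-B\le\frac{1/7+1/e}{1+1/e}\,I\le\frac38I.$$
Since $b+B=I-(K-B)$, the result follows. ∎

### A.4 Proof of the lower bounds in Theorem 3

Put $\alpha=\max(\frac12,\sqrt r)$ and $\rho=1/\alpha-1\in(0,1]$. For $x_\ell\ge0$,
$$\log\Big(1+\sum_\ell x_\ell\Big)\le\frac1\alpha\log\Big(1+\sum_\ell x_\ell^\alpha\Big)\le\frac1{\alpha\rho}\Big(\sum_\ell x_\ell^\alpha\Big)^\rho.$$
Apply this with $x_\ell=w_\ell/w_0$ and $q_y=p$, at an optimal design $\xi^*$. Since $1-\alpha\rho=\alpha$, Jensen's inequality over $\theta_{1:L}$ gives
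$$d_L\le\frac{L^\rho}{\alpha\rho}\,(\mathbb EW^\alpha)^{1/\alpha}.$$
Averaging over $y$ and using (6),
$$D_L(\xi^*,p)\le\frac{L^\rho e^{-(1-\alpha)J}}{\alpha\rho}=e^{-(\gamma(r)-r)J+o(J)}.$$
This tends to zero, so (4) gives
$$G(\xi^*,p)\ge\log L-\log D_L-O(1)\ge\gamma(r)J-o(J).$$
The bound for PCE follows from $I(\hat\xi_{PCE})\ge G(\xi^*,p)$. The bound for ACE follows from
$$I(\hat\xi_{ACE})\ge I_{PCE}(\xi^*)=\log(L+1)-o(1).\qquad∎$$

### A.5 Proof of Theorem 4

By convexity, $D_L=\Psi_L(G)\ge\Psi_L(a)-|\Psi_L'(a)|(G-a)$. Substituting this in (2) gives $I_{CCE}\le I_{BA}+G$, with equality at $a=G$. Moreover,
$$\log(L+1)-D_L=\Psi_L(0)-\Psi_L(G)\le G\le K.$$
Together with (1), this proves part 1.

For part 2, take $q_y=N(\mu_y,\mathrm{Id})$. Lemma 1 and (8) give
$$I_{BA}+G\ge I-(K-B)\ge c_*I.$$
Since CCE is a lower bound, the selected design has EIG at least $c_*I^*$. Appendix B.2 shows that the constant cannot be improved. ∎

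## B EXAMPLES

### B.1 Many weak measurements

Let $\xi=\sqrt\lambda\,\mathrm{Id}$ with $\frac d2\log(1+\lambda)=J$, and take $q_y=p$. Then
$$\log\frac{w_\ell}{w_0}=\sqrt\lambda\,\langle\varepsilon,\theta_\ell-\theta_0\rangle-\frac\lambda2|\theta_\ell-\theta_0|^2.$$
Fix $J$ and $L$ and let $d\to\infty$, so that $\lambda d\to2J$. These variables converge jointly in distribution to $\sqrt{2J}(Z_\ell-Z_0)-2J$, where $Z_0,\dots,Z_L$ are independent standard normals.

The integrand of $D_L$ is at least $\log2$ whenever some $w_\ell>w_0$. So, for all large $d$,
$$D_L\ge\tfrac12\,\mathbb P\Big(\max_{\ell\ge1}Z_\ell>Z_0+\sqrt{2J}\Big).$$
With $\alpha=\max(\frac12,\sqrt r)$, this probability is at least
$$\mathbb P\big(Z_0<-(1-\alpha)\sqrt{2J}\big)\ \mathbb P\Big(\max_{\ell\ge1}Z_\ell>\alpha\sqrt{2J}\Big)=e^{-[(1-\alpha)^2+\alpha^2-r]J+o(J)}.$$
The bracket equals $\gamma(r)-r$.

Now offer $\xi_c$ with $I(\xi_c)=(\gamma(r)+\epsilon)J<J$. For large $J$, (3) shows that it has the smaller contrastive loss, so PCE selects it. Since $\epsilon>0$ is arbitrary, this completes Theorem 3. Taking $L$ fixed, so that $r=0$, completes Theorem 1(2). ∎

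### B.2 Block averages

Let $s$ attain the maximum in the definition of $c_*$. Take $k$ blocks of $m$ coordinates, and let row $i$ of $\xi$ be $\sqrt{(1/s-1)/m}$ times the indicator of block $i$. Then $I=\frac k2\log(1/s)$. Within each block the posterior covariance is $sP+(\mathrm{Id}-P)$, where $P$ projects onto the constant vector.

We compare the posterior with a Gaussian $\nu_y$ that has the same mean, and independent blocks with covariance
$$\tau P+\sigma(\mathrm{Id}-P),\qquad\tau=\frac{2s}{1+s},\quad\sigma=1-\frac{\tau-s}{m-1}.$$
The two covariances have the same diagonal, so $\nu_y$ and $\pi_y$ have the same one-dimensional marginals. Hence, for every product density $q_y$ at finite divergence from $\pi_y$,
$$\mathrm{KL}(\pi_y\|q_y)-\mathrm{KL}(\nu_y\|q_y)=\frac k2\Big[\log\frac\tau s+(m-1)\log\sigma\Big].$$
Jensen's inequality gives
$$R_\alpha(\pi_y\|q_y)\le\mathrm{KL}(\nu_y\|q_y)+\frac{\alpha}{1-\alpha}\mathrm{KL}(\nu_y\|\pi_y).$$
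By Lemma 1(2), uniformly over mean-field networks,
$$K-G\ge k\,\Delta_{m,\alpha}-\log L-C_\alpha,$$
where
$$2\Delta_{m,\alpha}=\log\frac\tau s+(m-1)\log\sigma-\frac{\alpha}{1-\alpha}\Big[\frac\tau s-1-\log\frac\tau s+(m-1)(\sigma-1-\log\sigma)\Big].$$
As $m\to\infty$ and $\alpha\downarrow\frac12$,
$$\Delta_{m,\alpha}\to\log\frac\tau s+\frac12\Big(1+s-\tau-\frac\tau s\Big)=f(s).$$

Given a small $\epsilon>0$, first choose $m$ and $\alpha$, and then take $k$ large. Since $\max_aI_{CCE}=I-(K-G)$, we obtain $\sup_{q,a}I_{CCE}\le(c_*+\epsilon)I$. CCE therefore prefers $\xi_c$ with EIG $(c_*+2\epsilon)I$. This completes Theorem 4. ∎

## C FUTURE WORK

The worst-case efficiency of PCE over log-concave priors lies between $1/4$ and $1/2$, and we have not determined it. It would also be useful to know how much of the advantage of CCE survives a fixed simulation budget, and whether similar constants hold for nonlinear models.
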